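# A Short Proof of Joint Selection Consistency for Regularized PQL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized penalized quasi-likelihood (PQL) selects the fixed and random effects of a generalized linear mixed model by solving one convex problem. We give a short proof of the theorem of Hui, Müller and Welsh (2017) on its estimation and selection consistency. As in their article, the cluster sizes grow, the variance function is bounded below and has finite expectation, the working covariance matrix is given, and the weights come from a root-$n$ consistent preliminary fit. Both conclusions follow from a bound on one scalar, without Taylor expansion or localization. We also observe that the original Hessian condition cannot be met as it is normalized. Under a satisfiable design condition, which allows shared fixed and random effect covariates, our argument gives the original conclusions if the tuning parameter obeys a smaller upper bound. An example shows that this bound cannot be relaxed.

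**Keywords:** adaptive lasso, Bregman divergence, generalized linear mixed models, group lasso, quasi-likelihood, variable selection

# 1 Introduction

Model selection in a generalized linear mixed model (GLMM) involves two sets of covariates and a likelihood that is usually an intractable integral. Bondell et al. (2010) and Ibrahim et al. (2011) penalized this likelihood. For linear mixed models, Fan and Li (2012) instead placed a group penalty on the realized random effects. Hui et al. (2017) combined such a penalty with the penalized quasi-likelihood (PQL) of Breslow and Clayton (1993). Their main result, Theorem 1, states that this regularized PQL estimator converges at a rate set by the smallest cluster and removes the irrelevant effects with probability tending to one.

Their proof follows the scheme of Fan and Li (2001). An expansion of the objective function locates a local maximizer, which is then shown to be global. A second expansion, of the score equations, determines their signs. Both take place in a dimension that grows with the number of clusters. We know of no other proof. The results of Vonesh et al. (2002) and Ning et al. (2026) concern estimation without sparsity penalties. Our description and numbering follow the authors' manuscript and the proof outline in its Appendix B; we have not seen its supplement.

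In this article, we replace both expansions by a bound on the inner product between the errors in the linear predictors and the errors in the fitted means. This is the symmetrized Bregman divergence, and bounding it through the optimality conditions is a known technique (Huang and Zhang, 2012, Lemma 1). It is also standard to exclude a variable by comparing its score with its penalty level (Zou, 2006). In linear models, van de Geer et al. (2011) make this comparison using the prediction error. We join the two techniques by an elementary inequality for increasing functions, which lets the same divergence control the entire score vector. There is then no remainder to estimate, and no need to show that the fitted linear predictors are uniformly close to the true ones.

The contributions are: 1) a three-step proof of the theorem of Hui et al. (2017), given in full in Appendix A; 2) the observation that their Hessian condition is unsatisfiable, and that rescaling it alone makes the theorem false; 3) a version of the theorem with a satisfiable design condition and a sharp upper bound on the tuning parameter, proved by the same method. The first contribution does not rely on the other two.

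# 2 Generalized Linear Mixed Models

There are $n$ independent clusters, of sizes $m_1\le\dots\le m_n$, and $N=\sum_i m_i$ observations. Observation $j$ in cluster $i$ has response $y_{ij}$ and nonrandom covariates $x_{ij}\in\mathbb R^{p_f}$ and $z_{ij}\in\mathbb R^{p_r}$, with $p_f$ and $p_r$ fixed. These covariates form the rows of $X_i$ and $Z_i$. Given the random effects, the responses are independent with densities

$$f(y_{ij}\mid\beta,b_i)=\exp[\{y_{ij}\eta_{ij}-a(\eta_{ij})\}/\phi+c(y_{ij},\phi)],\qquad \eta_{ij}=x_{ij}^T\beta+z_{ij}^Tb_i .$$

The conditional mean is $\mu_{ij}=a'(\eta_{ij})$ and the conditional variance is $\phi a''(\eta_{ij})$, where $\phi>0$ is fixed. The true fixed effects are $\beta_0$. The true random effects $b_{0i}$ are independent $\mathcal N(0,D_0)$ vectors, and $D_0$ may be singular. Since normal random effects are unbounded, $a$ is defined on all of $\mathbb R$.

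Write $b=(b_1^T,\dots,b_n^T)^T$ and $\theta=(\beta^T,b^T)^T$, and let $M$ be the design matrix for which $\eta=M\theta$. With $\ell_1(\theta)=\sum_{i,j}\log f(y_{ij}\mid\beta,b_i)$, the PQL is

$$\ell_{\rm PQL}(\theta)=\ell_1(\theta)-\frac12\sum_{i=1}^n b_i^TD^-b_i ,$$

where $D$ is a given positive semidefinite matrix and $D^-$ is its Moore–Penrose inverse.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\succeq$ is the positive semidefinite order. A subscript $0$ marks a true value and a hat marks a fitted value.

# 3 Regularized PQL Estimation

Let $\tilde\beta$ and $\tilde D$ be preliminary estimates; Hui et al. (2017) use maximum likelihood in the full model. For a fixed $\kappa>0$, put $v_k=|\tilde\beta_k|^{-\kappa}$ and $w_l=\tilde D_{ll}^{-\kappa}$. Let $b_{\bullet l}=(b_{1l},\dots,b_{nl})^T$.

**Definition** (Hui et al., 2017). *Given $D$ and $\lambda>0$, the regularized PQL estimator $\hat\theta=(\hat\beta^T,\hat b^T)^T$ maximizes*

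$$\ell_{\rm PQL}(\theta)-\lambda\sum_{k=1}^{p_f}v_k|\beta_k|-\lambda\sum_{l=1}^{p_r}w_l\|b_{\bullet l}\| .$$

An infinite weight holds the corresponding coefficients at zero.

## 3.1 Optimality Conditions

The two penalties can be treated as one. Divide $\theta$ into $p_f+p_r$ blocks $\theta_g$, namely the scalars $\beta_k$ and the vectors $b_{\bullet l}$. Give them the penalty levels $\lambda_g=\phi\lambda v_k$ and $\lambda_g=\phi\lambda w_l$ respectively. Call a block *null* if $\beta_{0k}=0$ or $D_{0,ll}=0$ respectively, and *active* otherwise. Thus $\theta_{0g}=0$ for every null block.

With $Q=\phi\,\mathrm{diag}(0,D^-,\dots,D^-)$, the estimator minimizes the convex function

$$\sum_{i,j}\{a(\eta_{ij})-y_{ij}\eta_{ij}\}+\frac12\theta^TQ\theta+\sum_g\lambda_g\|\theta_g\|. \tag{1}$$

At a minimizer, the negative gradient $\xi$ of the smooth part is a subgradient of the penalty, as in Yuan and Lin (2006). That is,

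$$\xi=M^T(y-\hat\mu)-Q\hat\theta,\qquad \|\xi_g\|\le\lambda_g,\qquad \xi_g=\lambda_g\hat\theta_g/\|\hat\theta_g\|\ \text{ if }\hat\theta_g\ne0. \tag{2}$$

# 4 Asymptotic Properties

All limits are taken as $n\to\infty$, $m_1\to\infty$ and $m_n/n\to0$. In our notation, the conditions of Hui et al. (2017) are as follows.

(C1) $a$ has three continuous derivatives, and $a''\ge c_0>0$.

(C2) The entries of all $x_{ij}$ and $z_{ij}$ are bounded in absolute value by a constant $C$. The eigenvalues of all $m_i^{-1}X_i^TX_i$ and $m_i^{-1}Z_i^TZ_i$ lie in $[c_1,1/c_1]$ for a constant $c_1>0$.

(C3) For some $\varepsilon,c_2>0$ and all large samples, $H(\theta)=-N^{-1}\nabla^2\ell_1(\theta)\succeq c_2I$ whenever $\|\theta-\theta_0\|_\infty\le\varepsilon$.

(C4) The true parameter, consisting of $\beta_0$ and a square root of $D_0$, is interior to a compact parameter set.

(C5) (a) $\lambda m_1^{1/2}/N\to0$; (b) $\lambda m_1^{1/2}n^{\kappa/2}/N\to\infty$.

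Condition (C3) describes a random event, because $\theta_0$ is random. We need it only at $\theta=\theta_0$, and only with probability at least $1/2$.

After listing their conditions, Hui et al. (2017) state two background facts: the preliminary estimator is $n^{1/2}$-consistent, and $a''(\eta)$ and $a'''(\eta)$ have finite expectations. We take the same inputs, without the third derivative, in the following precise form.

(A1) $\tilde\beta-\beta_0=O_p(n^{-1/2})$, and $\tilde D_{ll}-D_{0,ll}=O_p(n^{-1/2})$ for each $l$.

(A2) For a constant $K$, we have $E\{a''(\eta_{0ij}+t)\}\le K$ for all $i,j$ and $|t|\le1$.

Under (C2), the bound (A2) holds whenever $a''$ grows at most exponentially. From (A1),

$$\lambda_g=O_p(\lambda)\ \text{ for active }g,\qquad 1/\lambda_g=O_p(\lambda^{-1}n^{-\kappa/2})\ \text{ for null }g. \tag{3}$$

**Theorem 1** (Hui et al., 2017). *With the inputs (A1) and (A2), suppose that (C1)–(C4) and (C5a) hold. Then $\hat\theta$ exists and is unique in large samples, and*

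$$\|\hat\beta-\beta_0\|=O_p(m_1^{-1/2}),\qquad \max_{1\le i\le n}\|\hat b_i-b_{0i}\|=O_p(m_1^{-1/2}).$$

*If (C5b) also holds, then with probability tending to one, $\hat\beta_k=0$ exactly when $\beta_{0k}=0$, and $\hat b_{\bullet l}=0$ exactly when $D_{0,ll}=0$.*

The proof is in Appendix A. It shows that

$$B=\sum_{i,j}(\hat\eta_{ij}-\eta_{0ij})(\hat\mu_{ij}-\mu_{0ij})$$

is $O_p(N/m_1)$. The lower bound on $a''$ turns this into the estimation rate. The monotonicity of $a'$ turns it into $\|\xi\|=O_p(Nm_1^{-1/2})$, and (C5b) says that the null penalty levels exceed this order.

## 4.1 Consistency under a Satisfiable Design Condition

Condition (C3) asks for information of order $N$ about every coefficient, although only $m_i$ observations involve $b_i$. This is a defect in the statement of the original theorem, whichever proof is used. The natural replacement asks for information of order $m_1$ about the random effects. We also allow covariates, such as an intercept, to appear in both parts of the model. These make $H$ singular under any scaling.

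(C3′) For some fixed $q\ge0$, the first $q$ columns of $X_i$ and $Z_i$ agree for every $i$. There is a constant $c_3>0$ such that

$$\|M\theta\|^2\ge c_3(N\|\beta\|^2+m_1\|b\|^2)\quad\text{whenever }\beta_1=\dots=\beta_q=0 .$$

If $q>0$, the given matrix $D$ is positive definite.

The inequality holds, for example, if the eigenvalues of $m_i^{-1}U_i^TU_i$ are uniformly bounded away from zero, where $U_i$ is $(X_i,Z_i)$ with the $q$ duplicate columns removed. However, replacing (C3) by (C3′) is not enough.

**Proposition 1.** *(a) Under (C1) and (C2), the smallest eigenvalue of $H(\theta_0)$ is $O_p(n^{-1})$, so (C3) fails.*

*(b) There is a linear mixed model satisfying (C1), (C2), (C3′), (C4), (A1) and (A2) in which $m_1^{1/2}\|\hat b_1-b_{01}\|\to\infty$ in probability whenever $\lambda/(nm_1)^{1/2}\to\infty$. This includes the choice $\lambda=n$, $\kappa=2$, which satisfies (C5).*

By part (a), the original theorem is vacuous when read literally. In particular, listing (A1) and (A2) in Theorem 1 excludes no case of it. By part (b), a version based on (C3′) needs the following restriction.

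(C5a′) $\lambda=O\{(nm_1)^{1/2}\}$.

**Theorem 2.** *Suppose that (C1), (C2), (C3′), (C5a′), (A1) and (A2) hold. Then $\hat\theta$ exists and is unique, $\|\hat\beta-\beta_0\|=O_p(m_1^{-1/2})$, and $\|\hat b_i-b_{0i}\|=O_p(m_1^{-1/2})$ for each nonrandom index $i$, which may depend on $n$. If (C5b) also holds, then so does the selection conclusion of Theorem 1.*

For equal cluster sizes, $\lambda=N^{1/2}$ satisfies both (C5a′) and (C5b) whenever $\kappa>1$. The proofs of Proposition 1 and Theorem 2 are in Appendix B. The latter reuses the main inequality and the selection step of Appendix A unchanged, so the simplification does not depend on the defect in (C3).

# 5 Discussion

Estimation and selection consistency of regularized PQL both follow from one bound on the symmetrized Bregman divergence. Beyond the preliminary fit, the proof of Theorem 1 needs only Markov's inequality and the law of large numbers as probabilistic tools. It never evaluates the Hessian at an estimated or intermediate point, and it handles fixed and random effects together.

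Some limits of the original setting remain. The global lower bound in (C1) excludes Bernoulli and Poisson responses. The rate (A1) is an input, which we have verified only in the example of Proposition 1. The matrix $D$ is given, although Appendix A applies unchanged to a data-dependent $D$ with $\|D^-\|=O_p(1)$. We have not considered the separate result of Hui et al. (2017) on choosing $\lambda$ by an information criterion.

# A Proof of Theorem 1

Put

$$\delta=m_1^{-1/2},\qquad \Delta=\hat\theta-\theta_0,\qquad h=M\Delta,\qquad e=y-\mu_0 ,$$

so that $n\le N\delta^2$ and $B=h^T(\hat\mu-\mu_0)$. We work on the event that all active $\lambda_g$ are finite, whose probability tends to one by (3).

Given $b_0$, the entries of $e$ are independent and centered. They are therefore uncorrelated, with variances at most $\phi K$ by (A2). Hence, for any nonrandom matrix $A$,

$$E\|Ae\|^2\le\phi K\operatorname{tr}(A^TA). \tag{4}$$

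*Step 1: Existence.* We have $N\phi H(\theta_0)=M^T\mathrm{diag}\{a''(\eta_{0ij})\}M\succeq0$. Taking expectations and using (A2) and (C3),

$$K\,M^TM\succeq N\phi\,E\{H(\theta_0)\}\succeq\tfrac12c_2\phi N I .$$

By (C1), the function (1) is thus strongly convex and has a unique minimizer. Moreover, $\|\Delta\|\le O(N^{-1/2})\|h\|$.

*Step 2: Estimation.* Taking the inner product of the equation for $\xi$ in (2) with $\Delta$ gives

$$B=h^Te-\Delta^TQ\hat\theta-\Delta^T\xi .$$

We bound the three terms.

- Let $\Pi$ be the orthogonal projection onto the column space of $M$, which has dimension at most $p_f+np_r$. By (4), $h^Te\le\|\Pi e\|\|h\|=O_p(n^{1/2})\|h\|$.
- Since $Q\succeq0$ and $\|b_0\|=O_p(n^{1/2})$, we have $-\Delta^TQ\hat\theta\le-\Delta^TQ\theta_0\le O_p(n^{1/2})\|\Delta\|$.
- A null block has $\Delta_g^T\xi_g=\hat\theta_g^T\xi_g\ge0$. An active block has $\|\xi_g\|\le\lambda_g=O_p(\lambda)$. So $-\Delta^T\xi\le O_p(\lambda)\|\Delta\|$.

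By (C1), each summand of $B$ is at least $c_0h_{ij}^2$. Therefore

$$c_0\|h\|^2\le B\le O_p(n^{1/2})\|h\|+O_p(n^{1/2}+\lambda)\|\Delta\|. \tag{5}$$

Condition (C5a) says that $\lambda=o(N\delta)$. By Step 1, the right side of (5) is then at most $O_p(N^{1/2}\delta)\|h\|$. It follows that $\|h\|=O_p(N^{1/2}\delta)$, and so

$$B=O_p(N\delta^2),\qquad \|\Delta\|=O_p(\delta).$$

This proves both estimation rates.

*Step 3: Selection.* From the preceding steps we use only $B=O_p(N\delta^2)$, $\hat\beta-\beta_0=o_p(1)$ and $\|\Delta\|=o_p(n^{1/2})$. By the last of these and the law of large numbers,

$$n^{-1/2}\|\hat b_{\bullet l}\|=D_{0,ll}^{1/2}+o_p(1). \tag{6}$$

Together with the consistency of $\hat\beta$, this shows that every active block is retained with probability tending to one.

For the null blocks, observe that because $a'$ is increasing,

$$|\hat\mu_{ij}-\mu_{0ij}|\le\{a'(\eta_{0ij}+\delta)-a'(\eta_{0ij}-\delta)\}+\delta^{-1}h_{ij}(\hat\mu_{ij}-\mu_{0ij}).$$

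Indeed, both terms on the right are nonnegative. The first bounds the left side if $|h_{ij}|\le\delta$, and the second does so otherwise. By (A2), the first term has expectation $\int_{-\delta}^{\delta}E\{a''(\eta_{0ij}+t)\}\,dt\le2K\delta$. Summing over $i$ and $j$,

$$\|\hat\mu-\mu_0\|_1\le O_p(N\delta)+B/\delta=O_p(N\delta).$$

The rows of $M$ have bounded norm by (C2), so (4) gives $\|M^Te\|=O_p(N^{1/2})$. Also $\|Q\hat\theta\|=O_p(n^{1/2})$, and $n^{1/2}\le N^{1/2}\le N\delta$. Hence

$$\|\xi\|\le\|M^Te\|+O(1)\|\hat\mu-\mu_0\|_1+\|Q\hat\theta\|=O_p(N\delta).$$

For a null block, (3) and (C5b) now give

$$\|\xi_g\|/\lambda_g=O_p(N\delta\lambda^{-1}n^{-\kappa/2})=o_p(1).$$

By (2), this ratio equals one whenever $\hat\theta_g\ne0$. Thus $P(\hat\theta_g\neq0)\to0$ for each of the at most $p_f+p_r$ null blocks. □

# B Proofs for Section 4.1

**Proof of Proposition 1.** (a) The smallest eigenvalue is at most the diagonal entry belonging to $b_{11}$, which is

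$$\frac1{N\phi}\sum_{j=1}^{m_1}a''(\eta_{01j})z_{1j1}^2\le\frac{C^2}{n\phi}\max_j a''(\eta_{01j}).$$

This is $O_p(n^{-1})$, since $a''$ is continuous and $\max_j|\eta_{01j}|\le C(\|\beta_0\|_1+\|b_{01}\|_1)=O_p(1)$.

(b) Let all clusters have the same even size $m$, and let

$$y_{ij}=(-1)^j\beta_0+b_{0i}+e_{ij},$$

where the $b_{0i}$ and $e_{ij}$ are independent standard normal variables and $\beta_0=\phi=D=1$. Then $a''=1$ and $\|M\theta\|^2=N\beta^2+m\|b\|^2$. Let $\bar y$ be the vector of cluster means. The maximum likelihood estimates are

$$\tilde\beta=N^{-1}\sum_{i,j}(-1)^jy_{ij},\qquad \tilde D=(n^{-1}\|\bar y\|^2-m^{-1})_+ ,$$

and they satisfy (A1). The other listed conditions are immediate.

Up to a constant, the part of (1) involving $b$ is $\tfrac m2\|b-\bar y\|^2+\tfrac12\|b\|^2+\lambda w_1\|b\|$. Its minimizer is

$$\hat b=t\bar y,\qquad t=\frac m{m+1}\left(1-\frac{\lambda w_1}{m\|\bar y\|}\right)_+ .$$

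Both $w_1$ and $n^{-1/2}\|\bar y\|$ tend to one in probability. If $\lambda/(nm)^{1/2}\to\infty$, then

$$m^{1/2}(1-t)\ge\min\{m^{1/2},\ \lambda w_1/(m^{1/2}\|\bar y\|)\}\to\infty$$

in probability. Now write

$$m^{1/2}(\hat b_1-b_{01})=t\,m^{1/2}(\bar y_1-b_{01})-m^{1/2}(1-t)b_{01}.$$

The first term is $O_p(1)$, and the second diverges in absolute value because $b_{01}$ is standard normal. Finally, take $\lambda=n$ and $\kappa=2$. The two expressions in (C5) equal $m^{-1/2}$ and $nm^{-1/2}$, while $\lambda/(nm)^{1/2}=(n/m)^{1/2}\to\infty$. □

**Proof of Theorem 2.** We keep the notation of Appendix A. The matrix $c_0M^TM+Q$ is positive definite. For $q=0$ this follows from (C3′). For $q>0$, the equality $\theta^TQ\theta=0$ forces $b=0$, and then $M\theta=0$ forces $\beta=0$ by (C2). So (1) has a unique minimizer. Inequality (5) holds, since its derivation used neither (C3) nor (C5).

Let $u=\hat\beta-\beta_0$, and let $u^\circ$ be $u$ with its first $q$ entries set to zero. Put

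$$s=(u_1,\dots,u_q,0,\dots,0)^T\in\mathbb R^{p_r},\qquad r_i=\hat b_i-b_{0i}+s,$$

and stack the $r_i$ into a vector $r$. The part of $h$ belonging to cluster $i$ is $X_iu^\circ+Z_ir_i$, so (C3′) gives

$$c_3(N\|u^\circ\|^2+m_1\|r\|^2)\le\|h\|^2. \tag{7}$$

*Step 1: Shared covariates.* We claim that

$$\|s\|\le O_p(n^{-1/2})(1+\|r\|). \tag{8}$$

If $q=0$, then $s=0$ and there is nothing to prove. For $q>0$, we use a penalized form of the sum-to-zero identity for PQL discussed by Ning et al. (2026). Let $\bar b=n^{-1}\sum_i\hat b_i$. Suppose that $k\le q$ and $\hat b_{\bullet k}\ne0$. Summing the equations in (2) for $b_{1k},\dots,b_{nk}$ and subtracting the equation for $\beta_k$ cancels the residuals, leaving

$$\phi n(D^{-1}\bar b)_k=\xi_{\beta_k}-\phi\lambda w_k\,n\bar b_k/\|\hat b_{\bullet k}\|. \tag{9}$$

Let $\rho$ be the largest ratio $v_k/w_k$ over $k\le q$ with $\beta_{0k}\ne0$, or zero if there is no such $k$. By (A1), $\rho=O_p(1)$. Put

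$$\tau=\|\bar b+s\|+\rho\|\hat b\|/n .$$

Consider any $k$ with $|\bar b_k|>\tau$. Then $|\bar b_k+s_k|<|\bar b_k|$, so $s_k\bar b_k<0$. In particular $k\le q$, and (9) applies.

- If $\beta_{0k}=0$, then $\hat\beta_k=s_k$, so $\xi_{\beta_k}\bar b_k\le0$.
- If $\beta_{0k}\ne0$, then the last term of (9) exceeds $\phi\lambda v_k\ge|\xi_{\beta_k}|$ in absolute value.

In both cases $\bar b_k(D^{-1}\bar b)_k\le0$. The remaining coordinates have $|\bar b_k|\le\tau$, so $\bar b^TD^{-1}\bar b\le\tau\|D^{-1}\bar b\|_1$. As $D$ is fixed and positive definite, $\|\bar b\|\le O(1)\tau$, and hence $\|s\|\le O(1)\tau$.

On the other hand, $\bar b+s=n^{-1}\sum_i(b_{0i}+r_i)$ and $\|\hat b\|\le\|b_0\|+\|r\|+n^{1/2}\|s\|$. These give

$$\tau\le O_p(n^{-1/2})(1+\|r\|+\|s\|).$$

Combining the two bounds and absorbing the term $O_p(n^{-1/2})\|s\|$ into the left side proves (8).

*Step 2: Fixed effects and selection.* By (7) and (8),

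$$\|\Delta\|\le\|u^\circ\|+\|r\|+(1+n^{1/2})\|s\|\le O_p(1)(1+\delta\|h\|).$$

Substitute this into (5). Since $\lambda=O(n^{1/2}/\delta)$ and $m_1=O(n)$, we obtain

$$c_0\|h\|^2\le B\le O_p(n^{1/2})\|h\|+O_p(n).$$

So $\|h\|^2$ and $B$ are $O_p(n)$, and in particular $B=O_p(N\delta^2)$. It follows from (7) and (8) that $\|u\|=O_p(\delta)$ and $\|\Delta\|=O_p(n^{1/2}\delta)=o_p(n^{1/2})$. Step 3 of Appendix A now applies. It gives (6) and, under (C5b), the selection conclusion.

*Step 3: A single cluster.* Put $d=\hat b_i-b_{0i}$ and $R=\phi D^-+\Lambda$. Here $\Lambda$ is diagonal, with entry $\phi\lambda w_l/\|\hat b_{\bullet l}\|$ for active $l$ and zero for null $l$. By (3), (6) and (C5a′), $R$ is well defined with probability tending to one, and $\|R\|=O_p(m_1^{1/2})$.

Take the inner product of $d$ with the equations in (2) for $b_i$. Each null coordinate contributes $\hat b_{il}\xi_{b_{il}}\ge0$, and $R\succeq0$, so

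$$d^TZ_i^T(y_i-\hat\mu_i)\ge d^TR\hat b_i\ge d^TRb_{0i}.$$

Let $\mu_i^*=a'(X_i\hat\beta+Z_ib_{0i})$, with $a'$ applied entrywise. By (C1) and (C2),

$$c_0c_1m_i\|d\|^2\le d^TZ_i^T(\hat\mu_i-\mu_i^*)\le\|d\|\left\{\|Z_i^Te_i\|+\|Z_i^T(\mu_i^*-\mu_{0i})\|+\|Rb_{0i}\|\right\}.$$

The first term in braces is $O_p(m_i^{1/2})$ by (4), and the third is $O_p(m_1^{1/2})$. The second is $O_p(m_i\delta)$, because $\max_j|\eta_{0ij}|=O_p(1)$, $\max_j|x_{ij}^Tu|=O_p(\delta)$, and $a'$ is Lipschitz on bounded intervals. Since $m_i\ge m_1$, we conclude that $\|d\|=O_p(\delta)$. □
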